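# Reasoning with Justifiable Exceptions: How the Contextual Hierarchy Determines the Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper sharpens the complexity results of Bozzato, Serafini and Eiter [1,2] on c-entailment in simple contextualized knowledge repositories (sCKRs). We consider $\mathcal{SROIQ}$-RL repositories in normal form, with unique names and exceptions on named individuals. For every polynomial-time constructible class of hierarchies, ranked or not, we prove matching upper and lower bounds under three preferences. Under profile-based preference, height $h$ corresponds exactly to $O(h\log n)$ NP queries. The $\Delta^p_2$ and $\Delta^p_2[O(\log n)]$ results of [1] are the two extreme cases. Under local profile preference the decisive parameter is the sum of the levels of all contexts, and under the local preference of [4,5] it is the number of non-root contexts. With *eval* expressions, both local preferences give $\Pi^p_2$-completeness already on two levels.

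## 1 sCKR syntax and semantics

The definitions follow [1,2,5]. A *hierarchy* $H=(\mathsf N,\prec)$ is a finite strict partial order of contexts, where $c\prec d$ means that $c$ is more specific than $d$. Maximal contexts are *roots*. The *level* $l(c)$ is the number of edges of a longest chain from $c$ up to a root. On ranked hierarchies this is the usual level. We assume that some context is not a root, since otherwise there are no exceptions.

An *sCKR* $\mathfrak K$ over $H$ has a module $K_c$ for each context $c$. Its axioms are in the normal form of [1]:

- $A(a)$, $\neg A(a)$, $R(a,b)$, $\neg R(a,b)$;
- $A\sqsubseteq B$, $A_1\sqcap A_2\sqsubseteq B$, $\exists R.A\sqsubseteq B$, $A\sqsubseteq\exists R.\{a\}$, $A\sqsubseteq\forall R.B$, $A\sqsubseteq{\leqslant}1R.\top$;
- $R\sqsubseteq S$, $R\circ S\sqsubseteq T$, $\mathrm{Dis}(R,S)$, $\mathrm{Inv}(R,S)$, $\mathrm{Irr}(R)$;
- $a=b$, $a\ne b$, $\{a\}\sqsubseteq B$, $\mathit{eval}(A,d)\sqsubseteq B$, $\mathit{eval}(R,d)\sqsubseteq S$.

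An axiom $\alpha$ of the first three groups may be declared *defeasible*, written $\mathrm D(\alpha)$. Its instantiation $\alpha(\mathbf e)$ substitutes the tuple $\mathbf e$ for the variables of its first-order translation. As in the overriding rules of [1], the axiom $\exists R.A\sqsubseteq B$ is instantiated at a single element $e$, giving $\forall y\,(R(e,y)\wedge A(y)\to B(e))$.

An interpretation assigns to each context $c$ a DL interpretation $\mathcal I(c)$. These share their domain and the denotation of individuals, and $\mathit{eval}(X,d)$ denotes $X^{\mathcal I(d)}$. *Throughout, we make the unique name assumption and admit exceptions only on individuals occurring in $\mathfrak K$.* We assume that there is at least one such individual.

An *instance* is a tuple $(c,d,\alpha,\mathbf e)$ where $c\prec d$, $\mathrm D(\alpha)\in K_d$, and $\mathbf e$ consists of individuals of $\mathfrak K$. Its *location* is $c$ and its *source* is $d$. The set $E$ of all instances has polynomial size. A *clashing assumption* is a set $\chi\subseteq E$ of *exceptions*, and $\chi(c)$ is its part located at $c$. An interpretation is a *CAS-model for $\chi$* if

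- each strict axiom of $K_d$ holds in $\mathcal I(c)$ for all $c\preceq d$, and
- for $\mathrm D(\alpha)\in K_d$ and $c\prec d$, the axiom $\alpha$ holds in $\mathcal I(c)$ on all tuples, except possibly those $\mathbf e$ with $(c,d,\alpha,\mathbf e)\in\chi$.

In [5], $\alpha$ must also hold in $\mathcal I(d)$. Our proofs apply to both variants.

A *clashing set* for $\alpha(\mathbf e)$ is a satisfiable set of assertions that contradicts $\alpha(\mathbf e)$. We call $\chi$ *justified* if it has a CAS-model and each $(c,d,\alpha,\mathbf e)\in\chi$ has a clashing set that holds at $c$ in every CAS-model for $\chi$. Under unique names, the restriction to NI-congruent models in [3,5] makes no difference.

The *profile* of a set of exceptions is the vector $(\dots,l_1,l_0)$, where $l_j$ counts the exceptions whose source has level $j$. Under **profile-based preference**, $\chi_1$ is preferred to $\chi_2$ if its profile is lexicographically smaller.

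A *local preference* is an asymmetric relation $>$ on the sets of exceptions at each context. It makes $\chi_1$ preferred to $\chi_2$ if $\chi_1(c)>\chi_2(c)$ for some $c$ and $\chi_2(c)>\chi_1(c)$ for no $c$. We consider two in particular.

- **Local profile preference** [1]: $\chi_1(c)>\chi_2(c)$ if $\chi_1(c)$ has the lexicographically smaller profile.
- **(LP)**, the strict part of the relation of [4,5]: $\chi_1(c)>\chi_2(c)$ if the sets differ and, for each $\eta\in\chi_1(c)\setminus\chi_2(c)$, some element of $\chi_2(c)\setminus\chi_1(c)$ has a source strictly below that of $\eta$.

A justified $\chi$ is *optimal* if no justified clashing assumption is preferred to it. Let $\alpha$ be a $\mathcal{SROIQ}$-RL axiom over the individuals of $\mathfrak K$. Then *c-entailment* $\mathfrak K\models c:\alpha$ holds if $\mathcal I(c)\models\alpha$ in every CAS-model for every optimal $\chi$.

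Call $J\subseteq E$ *consistent* if $E\setminus J$ has a CAS-model. Thus $J$ lists instances that are kept, and subsets of consistent sets are consistent. The "only if" part of (iii) below is the minimality of justified exceptions known from [3].

**Lemma 1.**
*(i) Consistency is decidable in polynomial time.*
*(ii) Deciding whether some CAS-model for $\chi$ falsifies $\alpha$ at $c$ is in NP.*
*(iii) $\chi$ is justified iff $E\setminus\chi$ is a maximal consistent set. In particular, justification is decidable in polynomial time.*

*Proof.* Take one copy of the vocabulary for each context. The conditions on a CAS-model are then universal sentences, so they are preserved under substructures. Grounding them over the named individuals gives every equality a truth value and leaves a propositional Horn theory of polynomial size. This proves (i). The negation of $\alpha$ is existential, so a countermodel can be restricted to the named individuals and $O(|\alpha|)$ further elements. This proves (ii).

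For (iii), let $J=E\setminus\chi$. If $\chi$ is justified and $\eta\in\chi$, the clashing set of $\eta$ shows that $J\cup\{\eta\}$ is inconsistent.

Conversely, let $J$ be maximal consistent and $\eta=(c,d,\alpha,\mathbf e)\in\chi$. The atoms of the least model of the ground theory hold in all CAS-models for $\chi$. By maximality, this least model violates a ground clause of $\alpha(\mathbf e)$ at $c$. Let $S$ be the body of the clause. If the clause has no head, $S$ is the required clashing set.

Otherwise let $\theta$ be the head. The formula $\alpha(\mathbf e)$ is a single clause, a family of clauses with a common head, or an equivalence of two atoms. In each case $S\cup\{\theta\}$ implies $\alpha(\mathbf e)$. Since $J\cup\{\eta\}$ is inconsistent, $\theta$ fails at $c$ in all CAS-models for $\chi$. Hence $S\cup\{\neg\theta\}$ is the required clashing set. ∎

## 2 Reasoning and complexity: dependence on the hierarchy

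Under profile-based preference, c-entailment is stated in [1] to be $\Delta^p_2$-complete over all ranked hierarchies, and complete for $\Theta^p_2=\Delta^p_2[O(\log n)]$ in data complexity. For local preferences, [1] states $\Pi^p_2$-completeness with three levels, and $\Pi^p_2$ is also the bound given in [5].

Lemma 1 connects these problems with preferred repairs. The same two extremes $\Delta^p_2$ and $\Theta^p_2$ are known for prioritized cardinality-based repairs [6]. Within one context, (LP) corresponds to the global improvement relation of [8], which has $\Pi^p_2$-complete entailment in DL-Lite [7].

We determine the complexity separately for each constructible class of hierarchies. It depends on three parameters:
$$h(H)=\max_c l(c),\qquad s(H)=\sum_c l(c),\qquad m(H)=|\{c: l(c)>0\}|.$$

Let $\mathcal H$ be a nonempty class of hierarchies and $\pi\in\{h,s,m\}$. Let $\pi_{\mathcal H}(n)$ be the largest value of $\pi$ on a member with at most $n$ contexts, or $1$ if there is none. The class is *$\pi$-constructible* if, for all large $n$, a member attaining this value can be computed in time polynomial in $n$. In c-entailment *over $\mathcal H$*, the input hierarchy is promised to lie in $\mathcal H$. Completeness refers to polynomial-time many-one reductions.

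For a nondecreasing, polynomially bounded $f\geq1$ and a constant $k$, put $b(n)=k\,f(n^k)\lceil\log n\rceil$. A language $L$ belongs to one of the following classes if the respective condition holds for some $k$, where $n=|w|$.

- $\Delta[f]$: $L$ is decidable in polynomial time with at most $b(n)$ NP queries.
- $\Gamma[f]$: there are $L_1,L_2\in\mathrm{NP}$ such that $w\in L$ iff every $v\in\{0,1\}^{b(n)}$ with $(w,v)\in L_1$ has $(w,v)\in L_2$.
- $\Pi[f]$: there is a polynomial-time predicate $R$ such that $w\in L$ iff $\forall u\in\{0,1\}^{n^k}\,\exists v\in\{0,1\}^{b(n)}\,R(w,u,v)$.

If $f(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, these classes are $\Delta^p_2$, $\Pi^p_2$ and $\Pi^p_2$. If $f$ is bounded, they are $\Theta^p_2$, $\Theta^p_2$ and coNP.

Only the bounded case of $\Gamma[f]$ needs comment. It lies in $\Theta^p_2$ because that class equals polynomial time with parallel NP queries [10]. For the converse, let $v$ list oracle answers. Let $L_1$ say that the resulting run rejects and all its positive answers are correct, and let $L_2$ say that some negative answer is wrong.

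The classes $\Delta[\log^j n]=\mathrm P^{\mathrm{NP}[O(\log^{j+1}n)]}$ are studied in [11], where consecutive ones are separated by an oracle. Parameterized analogues of the short quantifier blocks appear in [12]. Table 1 summarizes our results.

**Table 1.** Complexity of c-entailment in the setting of Section 1, with *eval* allowed. All entries are completeness results.

| Hierarchies | Profile-based | Local profile | (LP) |
|---|---|---|---|
| constructible class $\mathcal H$ | $\Delta[h_{\mathcal H}]$ | $\Gamma[s_{\mathcal H}]$ | $\Pi[m_{\mathcal H}]$ |
| any fixed hierarchy | $\Theta^p_2$ | $\Theta^p_2$ | coNP |
| stars (one root, two levels) | $\Theta^p_2$ | $\Pi^p_2$ | $\Pi^p_2$ |
| complete binary trees | $\mathrm P^{\mathrm{NP}[O(\log^2n)]}$ | $\Pi^p_2$ | $\Pi^p_2$ |
| chains | $\Delta^p_2$ | $\Pi^p_2$ | $\Pi^p_2$ |

The lower bounds have to work on a prescribed hierarchy, where inheritance might create unwanted exceptions. The next lemma removes this difficulty.

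An *item system* over $H$ consists of a finite set $X$ of *items*, a *place* $(c,d)$ with $c\prec d$ for each item, and a monotone circuit with inputs $X$. The circuit has binary AND gates and OR gates of any fan-in. Two gates are named $\mathit{bad}$ and $\mathit{goal}$. A set $Y\subseteq X$ is *admissible* if it makes $\mathit{bad}$ false.

**Lemma 2.** *From an item system over $H$ one can compute in polynomial time an sCKR over $H$ and a context $o$ with the following properties.*

1. *Each item with place $(c,d)$ is identified with an instance with location $c$ and source $d$.*
2. *The justified clashing assumptions are exactly the sets $X\setminus Y$ with $Y$ maximal admissible.*
3. *For such $Y$, the assertion $A(\mathit{goal})$ holds at $o$ in all CAS-models for $X\setminus Y$ iff $Y$ makes $\mathit{goal}$ true.*

*If all items are located at one minimal context, then eval is not needed.*

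*Proof.* Items and gates serve as individuals. Choose a minimal context $o$ and define the modules as follows.

- For all $c\prec d$, put $\mathrm D(V_{c,d}\sqsubseteq A_c)$ into $K_d$. For each item $x$ with place $(c,d)$, put $V_{c,d}(x)$ into $K_c$.
- For each non-root $c$, put $\mathit{eval}(A_c,c)\sqsubseteq A$ into $K_o$.
- Put into $K_o$ the standard axioms for circuit evaluation (cf. [13]):
$$\exists P.A\sqsubseteq B_1,\qquad \exists Q.A\sqsubseteq B_2,\qquad B_1\sqcap B_2\sqsubseteq A.$$
- Put into $K_o$ the assertions $P(g,g_1)$, $Q(g,g_2)$ for each gate $g=g_1\wedge g_2$, the assertions $P(g,g')$, $Q(g,g')$ for each input $g'$ of an OR gate $g$, and $\neg A(\mathit{bad})$.

Identify an item $x$ of place $(c,d)$ with $(c,d,V_{c,d}\sqsubseteq A_c,x)$. Let $J\subseteq E$ and $Y=J\cap X$. Consider the least model of the ground theory for $E\setminus J$, with $\neg A(\mathit{bad})$ omitted.

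At $c$, the concept $V_{c,d}$ holds exactly of the items with place $(c,d)$. Hence $A_c$ holds at $c$ exactly of the items of $Y$ located at $c$. No axiom reads $A_c$ at any other context. By induction over the circuit, $A$ holds at $o$ exactly of the items in $Y$ and the gates that $Y$ makes true.

Thus $J$ is consistent iff $Y$ is admissible, and maximal consistent sets contain $E\setminus X$. Lemma 1 gives property 2, and the least model gives property 3. If all items are located at one minimal context, take it as $o$ and replace the *eval* axioms by $A_o\sqsubseteq A$. ∎

From now on we compare sets of kept items or instances through their complements. In particular, $Y'$ is *better at $c$* than $Y$ if its exceptions at $c$ are locally preferred to those of $Y$.

For a Boolean circuit $C$ in variables $y_1,\dots,y_r$, let $[C]$ be the following monotone circuit over the $2r$ literals. Push the negations of $C$ to the inputs and conjoin the result with $\bigwedge_j(y_j\vee\bar y_j)$. On a set of literals without a complementary pair, $[C]$ is true iff the set is a complete assignment satisfying $C$.

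We next show that profiles can express arbitrary circuit-computable objectives. Let $\mathsf N'$ be a nonempty set of non-root contexts. A *slot* is a pair $(c,j)$ with $c\in\mathsf N'$ and $0\le j<l(c)$. Suppose circuits assign to each $y\in\{0,1\}^r$ a bit $q(y)$ and, for each slot $\sigma$, a *gain* $g_\sigma(y)\in\{0,\dots,\mu\}$. Put
$$g_c(y)=\big(g_{(c,l(c)-1)}(y),\dots,g_{(c,0)}(y)\big).$$
Call $y$ *undominated* if no $y'$ satisfies $g_c(y')\ge_{\rm lex}g_c(y)$ for all $c\in\mathsf N'$, with strict inequality for some $c$.

**Lemma 3.** *In time polynomial in $\mu$ and the sizes of $H$ and the circuits, one can construct $\mathfrak K$ over $H$ such that, under local profile preference, $\mathfrak K\models o:A(\mathit{goal})$ iff $q(y)=1$ for all undominated $y$. If $\mathsf N'$ consists of one minimal context, then $\mathfrak K$ is eval-free and the equivalence also holds under profile-based preference.*

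*Proof.* A longest chain above $c$ contains a context $d$ of each level $j<l(c)$. Items put into slot $(c,j)$ get the place $(c,d)$. Call $(c,l(c)-1)$ the *leading* slot of $c$. There are two kinds of items:

- for each literal and each $c\in\mathsf N'$, there are $\mu+1$ *copies* of the literal in the leading slot of $c$;
- for each slot $\sigma$ and $1\le t\le\mu$, there is a *probe* $(\sigma,t)$ in $\sigma$.

A literal is represented by the disjunction of all its copies. The gate $\mathit{bad}$ is true if two complementary literals are true, or if some probe $(\sigma,t)$ is present and $[g_\sigma<t]$ is true. Let $\mathit{goal}=[q]$.

For an assignment $y$, let $Y_y$ contain all copies of its literals and all probes $(\sigma,t)$ with $t\le g_\sigma(y)$. This is the unique maximal admissible set whose true literals form $y$. It keeps $g_\sigma(y)$ items in each slot $\sigma$, plus $r(\mu+1)$ in each leading slot.

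Any other maximal admissible set leaves a variable unassigned. In each leading slot it therefore keeps at most
$$(r-1)(\mu+1)+\mu<r(\mu+1)$$
items. So it is worse than every $Y_y$ at every $c\in\mathsf N'$.

The optimal sets are thus the $Y_y$ with $y$ undominated, and Lemma 2 applies. If $\mathsf N'=\{c\}$, all exceptions are located at $c$, so the two preferences coincide. ∎

The hardness proofs of Theorems 1–3 begin in the same way. Let $L$ belong to the class in question, with constant $k$. Let $w$ be an input of length $n$; we may assume that $n$ is large. Compute $H\in\mathcal H$ with $\pi(H)=\pi_{\mathcal H}(n^k)$, and put $\beta=2^{6k\lceil\log n\rceil}$, which is polynomial in $n$. A *digit* is an element of $\{0,\dots,\beta-1\}$. Any $p\ge\pi(H)/6$ digits can hold $b(n)$ bits, and surplus bits are ignored.

**Theorem 1.** *For every $h$-constructible class $\mathcal H$, c-entailment over $\mathcal H$ under profile-based preference is $\Delta[h_{\mathcal H}]$-complete. Hardness holds for atomic assertions and eval-free sCKRs with only four strict inclusions, where all defeasible axioms are atomic concept inclusions.*

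*Proof.* For membership, let the input have size $n$ and height $h$. If $\emptyset$ is inconsistent, no justified $\chi$ exists and we accept. Otherwise we find the least profile entry by entry as in [1], but by binary search. Each of the $h$ entries is at most $|E|$, and by Lemma 1 the queries are in NP. A final query asks for a justified $\chi$ with this profile that has a countermodel. The total is $O(h\log n)$ queries, and $h\le h_{\mathcal H}(n)$.

For hardness, let $M$ be a machine deciding $L$ with a SAT oracle, and let $h=h(H)$. By clocking $M$ and adding dummy queries, we may assume that on $w$ it asks exactly $h\log\beta$ queries in polynomial time, whatever answers it receives.

We use Krentel's argument [9]. Let $y$ list one candidate satisfying assignment for each query. Run $M$, answering the $i$-th query positively iff the $i$-th candidate satisfies it. Let $\mathit{ans}(y)$ be the resulting string of answers, and let $q(y)=1$ iff the run accepts.

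Some $y$ produces the correct answer string. If $\mathit{ans}(y)$ differs from the correct string, the two runs ask the same query at the first difference. Positive answers are verified, so $\mathit{ans}(y)$ has $0$ there and the correct string has $1$. The correct string is therefore the lexicographic maximum of $\mathit{ans}$.

Choose $c$ with $l(c)=h$. This context is minimal. Cut $\mathit{ans}(y)$ into $h$ digits and let the $i$-th digit be the gain of slot $(c,h-i)$. The undominated $y$ are exactly those producing the correct answers. Lemma 3 with $\mathsf N'=\{c\}$ and $\mu=\beta$ gives $\mathfrak K\models o:A(\mathit{goal})$ iff $w\in L$. The restrictions on $\mathfrak K$ follow from the construction in Lemma 2. ∎

We remark that the hardness sketch of [1, Theorem 1] could not be reused. It identifies justified models with satisfying assignments, but partial assignments can also be justified. Take
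$$(\neg x_1\vee\neg x_2\vee\neg x_2)\wedge(x_2\vee x_2\vee x_2).$$
In the sCKR built there, keeping $T(x_1)$ entails $\neg F(x_1)$, $\neg T(x_2)$ and $\neg F(x_2)$. The three resulting exceptions are justified. They are also optimal, since only this choice keeps the most specific axiom. So $T(x_2)$ is not entailed, although $x_2$ is true in the only satisfying assignment.

The copies in Lemma 3 exclude such partial assignments. Theorem 1 applied to chains confirms the $\Delta^p_2$-hardness stated in [1].

### 2.1 Data complexity

In data complexity, the hierarchy, the query and all axioms other than assertions are fixed. The $\Theta^p_2$ upper bound of [1] is stated for this measure, and its lower bound uses a chain of three contexts. Both restrictions can be removed.

**Corollary 1.** *Under profile-based preference, c-entailment over any class of bounded height is in $\Theta^p_2$ in combined complexity. It is $\Theta^p_2$-hard in data complexity over every fixed hierarchy with a non-root context, in particular over a chain of two contexts.*

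*Proof.* The algorithm of Theorem 1 does not use constructibility. For hardness, apply Theorem 1 to $\{H\}$. In the resulting sCKRs, only the assertions depend on $w$. ∎

### 2.2 Complexity of c-entailment under local preference

A local preference compares contexts separately, so a gain at one context cannot compensate for a loss at another. Height alone then no longer determines the complexity.

**Theorem 2.** *For every $s$-constructible class $\mathcal H$, c-entailment over $\mathcal H$ under local profile preference is $\Gamma[s_{\mathcal H}]$-complete. On eval-free sCKRs it coincides with c-entailment under profile-based preference.*

*Proof.* The local profile at $c$ has $l(c)$ entries, so a list $v$ of all local profiles takes $O(s(H)\log n)$ bits. Let $L_1$ say that some justified $\chi$ with list $v$ has a countermodel. Let $L_2$ say that some justified $\chi'$ has a list preferred to $v$. Both are in NP, and entailment holds iff $L_1$ implies $L_2$ for every $v$. This proves membership.

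For hardness, suppose first that $s_{\mathcal H}$ is constantly $1$. Then the class is $\Theta^p_2$, and the reduction of Theorem 1 applies by Lemma 3. Otherwise we may assume $s=s(H)\ge2$. Let $h=h(H)$, and let $\mathsf N'$ contain all non-root contexts, so that there are $s$ slots.

We arrange slots into pairs $(\sigma_1,\tau_1),\dots,(\sigma_p,\tau_p)$. As long as two different contexts have unused slots, pair their most significant unused slots. At most $h$ slots remain at the end. Moreover $h\le 2s/3$: this is clear for $h=1$, and for $h\ge2$ it follows from $s\ge h+(h-1)$. Hence
$$p\ge(s-h)/2\ge s/6,$$
so the string $v$ in the definition of $\Gamma$ can be written as digits $v_1,\dots,v_p$.

Let $L_1,L_2$ now be the NP languages defining $L$. Let $y$ consist of $v$ and candidate witnesses for $(w,v)\in L_1$ and $(w,v)\in L_2$. Put $t(y)=2$ if the second witness is valid, $t(y)=1$ if only the first is, and $t(y)=0$ otherwise. Let $q(y)=1$ iff $t(y)\ne1$. Define the gains by
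$$g_{\sigma_i}=3v_i\ \ (i<p),\qquad g_{\sigma_p}=3v_p+t(y),\qquad g_{\tau_i}=3(\beta-1-v_i)\ \ (i\le p).$$
Unused slots have gain $0$.

Suppose $y,y'$ contain different strings $v,v'$. Let $i$ be the first index at which these differ, say with $v_i>v'_i$. In the contexts of $\sigma_i$ and $\tau_i$, all more significant slots belong to earlier pairs, so their gains agree. Since $t\le2$, the assignment $y$ is strictly better at the context of $\sigma_i$. It is strictly worse at the context of $\tau_i$. Hence neither assignment dominates the other.

Thus $y$ is undominated iff it maximizes $t$ among the assignments with the same $v$. This maximum is $1$ exactly when $(w,v)\in L_1\setminus L_2$. Lemma 3 with $\mu=3\beta$ completes the reduction.

Without *eval*, the ground theories of different contexts share no atoms, so the sets $\chi(c)$ can be chosen independently. The global profile is the sum of the local ones, and lexicographic order is compatible with addition. Under either preference, $\chi$ is therefore optimal iff each local profile is least. ∎

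The remaining lower bounds share one item system. As in [1], it has default solutions that can be improved exactly when a witness exists. Let $R(u,v)$ be a circuit, where $u\in\{0,1\}^r$, $v\in\{0,\dots,\beta-1\}^p$, $r,p\geq 1$, and $\beta\ge2$ is a power of two. The items are

- the $2r$ literals for $u$, and one further item $a$;
- *blockers* $z_i$ and *digit items* $(i,t)$, for $1\le i\le p$ and $0\le t<\beta$.

The gate $\mathit{bad}$ is true on a set that contains any of the following:

- two complementary literals, or two digit items with the same $i$;
- a blocker together with $a$ or with any digit item;
- a complete $u$ and a complete $v$ with $R(u,v)=0$.

The last condition is expressed by $[\neg R]$, where each literal for a bit of $v$ is a disjunction of digit items. The gate $\mathit{goal}$ is the disjunction of $a$ and all digit items.

Identify $u$ with its set of literals and put
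$$Y_u=u\cup\{z_1,\dots,z_p\},\qquad Y_{u,v}=u\cup\{a\}\cup\{(i,v_i):1\le i\le p\}.$$
The maximal admissible sets that make $\mathit{goal}$ false are exactly the $Y_u$. If $R(u,v)=1$, then $Y_{u,v}$ is maximal admissible. By Lemma 2, we obtain $\mathfrak K\models o:A(\mathit{goal})$ iff $\forall u\exists v\,R(u,v)$, provided the items are placed so that
$$Y_u\text{ is not optimal}\iff\exists v\,R(u,v).\tag{$*$}$$

**Theorem 3.** *For every $m$-constructible class $\mathcal H$, c-entailment over $\mathcal H$ under (LP) is $\Pi[m_{\mathcal H}]$-complete.*

*Proof.* For membership, we show that non-optimality has certificates of $O(m\log n)$ bits, where $m=m(H)$. This extends the usual test for Pareto-optimal repairs, which adds a single fact [7,8].

For $J\subseteq E$, let $J_c$ be its part located at $c$. Write $\gamma\lhd\eta$ if the source of $\gamma$ is strictly below that of $\eta$. Then $J'$ is better than $J$ at $c$ iff $J'_c\ne J_c$ and each $\eta\in J_c\setminus J'_c$ has some $\gamma\in J'_c\setminus J_c$ with $\gamma\lhd\eta$. This forces $J'_c\setminus J_c\neq\emptyset$.

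A *certificate* for a maximal consistent $J$ consists of

- a context $c$ and a nonempty set $G$ of at most $m$ instances outside $J$, located at $c$;
- for each other non-root context $d$, either nothing or one instance $\gamma_d\notin J$ located at $d$.

It determines a set $Z\subseteq E$ by
$$Z_c=G\cup\{\eta\in J_c:\text{no }\gamma\in G\text{ has }\gamma\lhd\eta\},$$
$$Z_d=\begin{cases}\{\gamma_d\}\cup\{\eta\in J_d:\eta\lhd\gamma_d\}&\text{if }\gamma_d\text{ is given},\\ J_d&\text{otherwise.}\end{cases}$$
We claim that $J$ is not optimal iff $Z$ is consistent for some certificate.

Suppose $Z$ is consistent, and extend it to a maximal consistent $J'$. The elements of $G$ show that $J'$ is better than $J$ at $c$. Let $d\neq c$. If $Z_d=J_d$, then $J_d\subseteq J'_d$, so $J$ is not better at $d$. Otherwise $\gamma_d\in J'_d\setminus J_d$, and no $\eta\in J_d\setminus J'_d$ has $\eta\lhd\gamma_d$. Again $J$ is not better at $d$. Hence $J'$ is preferred to $J$.

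Conversely, let a maximal consistent $J'$ be preferred to $J$ and better at $c$. For each non-root source occurring in $J'_c\setminus J_c$, put into $G$ one element of $J'_c\setminus J_c$ with that source. If there is no such source, let $G$ contain any one element of $J'_c\setminus J_c$. Whenever $\gamma\lhd\eta$, the source of $\gamma$ is not a root. Thus each $\eta\in J_c\setminus J'_c$ has some $\gamma\in G$ with $\gamma\lhd\eta$, which gives $Z_c\subseteq J'_c$.

At $d\ne c$, the set $J$ is not better than $J'$. So either $J_d=J'_d$, or some $\gamma_d\in J'_d\setminus J_d$ has no $\eta\in J_d\setminus J'_d$ with $\eta\lhd\gamma_d$. The corresponding choice gives $Z_d\subseteq J'_d$. Hence $Z\subseteq J'$ is consistent, which proves the claim.

Entailment now says that, for every justified clashing assumption with a countermodel of polynomial size, some certificate has a consistent $Z$. By Lemma 1, this is a $\Pi[m_{\mathcal H}]$ condition.

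For hardness, suppose first that $m_{\mathcal H}$ is constantly $1$, so that the class is coNP. Given a circuit $C$, use its literals as items, all with the same place. Let $\mathit{bad}$ detect complementary pairs and let $\mathit{goal}=[C]$. All complete assignments are optimal, so entailment holds iff $C$ is valid.

Otherwise we may assume that $H$ has non-root contexts $c_0,\dots,c_p$ with $p=m(H)-1\ge m(H)/2$. Apply the shared item system to the predicate defining $L$, with $w$ fixed. Locate the literals and $a$ at $c_0$. Locate $z_i$ and the items $(i,t)$ at $c_i$. At each context use one parent as the source of all items. Being better at a context then means keeping a proper superset there.

If $R(u,v)=1$, then $Y_{u,v}$ is better than $Y_u$ at $c_0$ and incomparable with it at the other $c_i$. So $Y_u$ is not optimal.

Conversely, let a maximal admissible $Y$ be preferred to $Y_u$. It cannot be better at $c_i$ for $i\ge1$, because $z_i$ excludes all digit items. So it is better at $c_0$, which means that it contains $u$ and $a$. It therefore contains no blocker. Since $Y_u$ is not better at any $c_i$, the set $Y$ contains a digit item for each $i$. These form a $v$ with $R(u,v)=1$, as $Y$ is admissible. This proves $(*)$. ∎

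In particular, (LP) is coNP-complete over every fixed hierarchy. As in Corollary 1, the lower bounds of Theorems 2 and 3 for a fixed hierarchy hold in data complexity.

When there are many non-root contexts, neither the shape of the hierarchy nor the particular preference matters. Call a local preference *regular* if it is decidable in polynomial time from $H$, $c$ and the two sets of exceptions alone, and satisfies the following property.

> **(SP)** If all exceptions in a set at $c$ have the same parent of $c$ as their source, then every proper subset of that set is preferred to it.

Both local profile preference and (LP) are regular.

**Theorem 4.** *Let $\mathcal H$ be $m$-constructible, with $m_{\mathcal H}(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. Then c-entailment over $\mathcal H$, with eval allowed, is $\Pi^p_2$-complete for every regular local preference. This applies to stars and to chains.*

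*Proof.* Entailment holds iff, for every justified $\chi$ with a countermodel, some justified $\chi'$ is preferred to $\chi$. By Lemma 1 this is in $\Pi^p_2$.

For hardness, we reduce from $\forall u\exists v\,R(u,v)$ using the shared item system. Here $\beta=2$ suffices, but we describe the placement for any $\beta$. Compute $H\in\mathcal H$ with at least $2r+p+1$ non-root contexts. Give each literal and the item $a$ a non-root context of its own, and let $c_1,\dots,c_p$ be further non-root contexts. At each context use one parent as the source of all items.

At $c_i$ put $2\beta$ items, whose roles are still to be assigned. Their instances in Lemma 2 do not depend on the circuit, so the reduction can already evaluate the preference on them. Say that $x$ *beats* $x'$ if keeping only $x$ is better at $c_i$ than keeping only $x'$.

By asymmetry, there are at most $\beta(2\beta-1)$ such pairs. So some item beats at most $\beta-1$ others. Let it be $z_i$, and take $\beta$ other items that it does not beat as the digit items $(i,t)$. Add each remaining item as a disjunct to $\mathit{bad}$, so that it occurs in no admissible set.

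If $R(u,v)=1$, then $Y_{u,v}$ is better than $Y_u$ at the context of $a$, by (SP). By the choice of $z_i$, the set $Y_u$ is not better at any $c_i$. The two sets agree elsewhere, so $Y_u$ is not optimal.

Conversely, let a maximal admissible $Y$ be preferred to $Y_u$. By (SP), it keeps an item at every context where $Y_u$ does. In particular $u\subseteq Y$. Since $Y\ne Y_u$, it makes $\mathit{goal}$ true and so contains no blocker. Its item at each $c_i$ is therefore a digit item, and these form a $v$ with $R(u,v)=1$. This proves $(*)$. ∎

The proof applies (SP) only to the set of all items at a context. Each of these items is an exception in some justified clashing assumption. On forests, this case is covered by the connector property (CP) of [1], if its set of possible exceptions is taken over justified models. So (CP) can replace (SP) on forests.

For preferences that depend only on the hierarchy and the exceptions, the three levels of [1, Theorem 4] thus reduce to two. The coNP bound claimed there for two levels fails in the presence of *eval*, unless NP = coNP.

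Finally, we obtain a dichotomy that needs neither constructibility nor a growth condition. Its lower bound assumes the nondeterministic exponential time hypothesis (NETH, cf. [14]): for some $\delta>0$, unsatisfiability of 3CNFs with $\nu$ variables is not decidable in nondeterministic time $O(2^{\delta\nu})$.

**Corollary 2.** *Let $\mathcal H$ be any nonempty class of hierarchies, and allow eval. If $m$ is bounded on $\mathcal H$, then c-entailment over $\mathcal H$ under (LP) is coNP-complete. If $m$ is unbounded and NETH holds, then c-entailment over $\mathcal H$ is outside coNP for every regular local preference.*

*Proof.* If $m$ is bounded, the certificates of Theorem 3 can be enumerated in polynomial time, which gives membership in coNP. Hardness holds on any single member of $\mathcal H$.

Now let $m$ be unbounded, and suppose that non-entailment is in NP. Fix $p$ and a member $H\in\mathcal H$ with $m(H)\ge p+3$. Given a 3CNF $\varphi$ with $\nu$ variables, apply the construction of Theorem 4 with
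$$r=1,\qquad \beta=2^{\lceil\nu/p\rceil},\qquad R(u,v)=\varphi(v).$$
Non-entailment holds iff $\varphi$ is unsatisfiable. Up to a factor depending on $H$, the construction takes time $(\beta+|\varphi|)^{O(1)}$, with an exponent independent of $p$.

Unsatisfiability is therefore decidable in nondeterministic time $O(2^{\kappa\nu/p}\,\nu^{\kappa})$, where $\kappa$ does not depend on $p$. For large $p$ this contradicts NETH. ∎
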